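\documentclass[]{IEEEtran}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{Estimation from vector relative measurements of uncertain quality: a sharp resistance law on grids at almost every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal large-scale accuracy of estimation from relative measurements on a grid, when the variance of each measurement is drawn from a known finite distribution and is not observed. The unknowns are vectors of dimension at least two, such as positions in the plane, and the noise is an isotropic Gaussian mixture. The ratios between the variances are arbitrary, so the likelihood need not be log-concave. We prove that, for all but countably many values of a common offset of the variances, the minimax error on large scales is asymptotically an \emph{effective variance} times the effective resistance. A distributed algorithm comes arbitrarily close to this error: it denoises blocks of fixed size once and then runs unweighted Least Squares. On the planar grid, the law applies to distant pairs of nodes and to the mean square error of the whole network. For every nontrivial mixture, the effective variance lies strictly between the Cram\'er--Rao value and the noise variance. Our lower bound relies on rotations of the noise and does not cover scalar unknowns.
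\end{abstract}

\section{Introduction}
When the nodes of a network estimate their positions from noisy pairwise differences, the attainable accuracy depends on both the noise and the topology. For Gaussian noise of known variance, this dependence is well understood. Least Squares (LS) is optimal, it can be computed by exchanges between neighbors, and its error equals the noise variance times an effective resistance~\cite{BH07,BH09,RFF17}.

In many applications, some measurements are far worse than others and the nodes do not know which ones. Ravazzi, Chan and Frasca~\cite{RCF} modelled this situation by a Gaussian mixture, and proposed a centralized and a distributed algorithm based on Expectation-Maximization (EM). The centralized one was more accurate in their experiments, and they left the influence of the topology as an open problem. Two basic questions arise from their work. Does the resistance law still describe the \emph{best possible} error? Can a distributed algorithm attain that error?

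These questions are delicate on sparse networks. The number of unknowns is proportional to the number of measurements, the optimal estimator is a nonlinear function of all the data, and the likelihood is not log-concave when the variances are far apart. The usual lower bounds come from the Cram\'er--Rao inequality, which we show is not tight, or from revealing the variances, which changes the problem.

\subsubsection*{Our contribution}
We answer both questions positively on grids of dimension $d\ge2$, for unknowns in $\R^D$ with $D\geq2$ and for finite isotropic Gaussian mixtures, outside a countable set of noise levels. We show that there is a number $\sigma_*^2$ such that, for every $\eps>0$, the minimax covariance $\Sigma_n$ of the grid of side $n$ satisfies
\begin{equation}\label{eq:intro}
(\sigma_*^2-\eps)L^\dag-C I\;\preceq\;\Sigma_n\;\preceq\;(\sigma_*^2+\eps)L^\dag+C I,
\end{equation}
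where $L$ is the Laplacian and $C$ does not depend on $n$. The upper bound is achieved by a distributed algorithm whose nonlinear operations are confined to blocks of fixed size. The main result is the lower bound: on large scales, no centralized processing can improve on local denoising followed by LS. We also locate $\sigma_*^2$ with respect to the classical benchmarks and show that, on the planar grid, it has a percolation threshold at high contrast.

The model of~\cite{RCF} is stated for $D=1$. Our algorithm and its upper bound apply there as well, but we do not prove the matching lower bound in that case.

\subsubsection*{Organization of the paper}
Section~\ref{sect:problem} states the problem and reviews earlier work. Section~\ref{sect:central} presents the lower bound and Section~\ref{sect:distrib} the distributed algorithm. Section~\ref{sect:perf} draws the consequences and Section~\ref{sect:outro} concludes. All proofs are in the Appendix.

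\subsubsection*{Notation}
The grid $\G_n$, $n\ge2$, is the subgraph of $\Z^d$ induced by $\{1,\dots,n\}^d$, and it has $N=n^d$ nodes. An edge $e=(v,v')$ starts at $v$ and has direction $m$ if $v'-v$ is the $m$-th basis vector. The incidence matrix is given by $(Ax)_e=x_{v'}-x_v$. We set $L=A^\top A$, $\Pi=AL^\dag A^\top$ and $\Pi^\perp=I-\Pi$, where $\dag$ denotes the pseudo-inverse. Vectors in the range of $\Pi$ are called \emph{gradients}, and vectors in its kernel \emph{circulations}. Matrices act separately on each of the $D$ coordinates of an $\R^D$-valued array, and we indicate these coordinates by superscripts. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_2=(\E|X|^2)^{1/2}$ for random variables. The pairing $\ip{y}{y'}=\sum_ey_ey'_e$ is bilinear, also for complex vectors. For a function $a$ on $\Z^d$, $\Delta a$ is the vector of its increments along all edges.

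\section{Estimation from relative measurements on grids}\label{sect:problem}
Fix $d\ge2$. Each node $v$ of $\G_n$ has an unknown position $\widetilde x_v\in\R^D$, normalized by $\sum_v\widetilde x_v=0$. The measurements are
$$b=A\widetilde x+\eta,\qquad \eta_e=\sqrt{V_e}\,g_e .$$
Here the $g_e$ are standard Gaussian vectors in $\R^D$, the $V_e$ are copies of a random variable $V$ that takes finitely many positive values, and all these variables are independent. The law of $V$ is known, while the $V_e$ are hidden. We put $\sigma^2=\E V$. The two-class mixture of~\cite{RCF} corresponds to
\begin{equation}\label{eq:two}
\mathbb P(V=\alpha^2)=1-p,\qquad \mathbb P(V=\beta^2)=p,\qquad \alpha<\beta .
\end{equation}

\subsection{Estimation via the posterior mean}
A function $u$ of the noise is an \emph{invariant} if $u(\eta+Ax)=u(\eta)$ for all $x$. Equivalently, it is a function of $\Pi^\perp\eta=\Pi^\perp b$, so it can be computed from the data. Let $\PP$ denote conditional expectation given $\Pi^\perp\eta$. The Pitman estimator, that is, the posterior mean under the flat prior, is
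$$\widehat x^{\rm opt}=L^\dag A^\top(b-\PP\eta).$$
Its risk does not depend on $\widetilde x$, and it is minimax among all estimators for quadratic losses~\cite[Sect.~5.3]{LC}.

This estimator is an average of Weighted Least Squares (WLS) solutions. For a pattern $\mathbf V=(V_e)$ of variances, put $W=\mathrm{diag}(V_e^{-1})$, $L_W=A^\top WA$ and $x_{\mathbf V}=L_W^\dag A^\top Wb$. A Gaussian integration gives $\widehat x^{\rm opt}=\sum_{\mathbf V}\pi_{\mathbf V}x_{\mathbf V}$, with probabilities
\begin{equation}\label{eq:weights}
\pi_{\mathbf V}\propto \mathbb P(\mathbf V)\Big(\frac{\det W}{\det' L_W}\Big)^{D/2}
\e^{-\sum_e\|(b-Ax_{\mathbf V})_e\|^2/(2V_e)},
\end{equation}
where $\det'$ is the product of the nonzero eigenvalues.

Let $\Sigma_n$ be the covariance matrix of one coordinate of $\widehat x^{\rm opt}-\widetilde x$. To a vector $c\perp\1$ we associate the electrical flow $\theta=AL^\dag c$, which satisfies $A^\top\theta=c$ and $\|\theta\|^2=c^\top L^\dag c$. Then
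\begin{equation}\label{eq:risk}
c^\top\Sigma_nc=\min_{u\text{ invariant}}\big\|\ip{\theta}{\eta^1}-u\big\|_2^2 .
\end{equation}
Unweighted LS corresponds to $u=0$ and has covariance $\sigma^2L^\dag$. When $c^\top x=x_v-x_{v'}$, the number $c^\top L^\dag c$ is the effective resistance $R_{vv'}$.

\subsection{Relations with literature}
Barooah and Hespanha~\cite{BH09} obtained the scaling of the error on lattice-like graphs for the best \emph{linear} unbiased estimator. Abbe et al.~\cite{AMMSS} determined, for several groups, in which grid dimensions distant nodes can be synchronized.

The closest statistical result is due to El Alaoui and Montanari~\cite{EM}. They proved that local algorithms are asymptotically optimal on a large class of amenable graphs, for finite alphabets and for almost every positive density of revealed nodes. Like them, we exclude a negligible set of parameters. Their entropy argument controls an average of posterior marginals up to an additive error. In our problem no node is revealed, and the planar error is dominated by a vanishing fraction of slow modes, which must be controlled in relative terms.

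The posterior distribution is a gradient Gibbs measure with a potential that is shifted by $b_e$ on each edge. Gaussian scaling limits are known for uniformly convex potentials~\cite{NS}. For $b=0$ and $D=1$, the mixture~\eqref{eq:two} gives the model of Biskup and Koteck\'y~\cite{BK}, which can exhibit phase coexistence. Scaling limits for this model and for broader nonconvex classes are proved in~\cite{BS,BCS}, at zero tilt and without shifts. We are not aware of an earlier identification of the minimax error on grids for mixtures with arbitrary variance ratios.

Two of our ideas have a well-known origin. Near-equality in a subadditive bound is used to localize minimizers in stochastic homogenization~\cite{AKM}. Slowly varying rotations go back to Mermin and Wagner~\cite{MW}.

\section{Centralized estimation}\label{sect:central}
The constant in~\eqref{eq:intro} is defined through the estimation of an average slope. Let $t^{(n)}$ be the unit vector that is constant and positive on the edges of $\G_n$ of direction $1$, and zero elsewhere. It is a gradient, and we set
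$$\nu_n=\min_{u\text{ invariant}}\big\|\ip{t^{(n)}}{\eta^1}-u\big\|_2^2 .$$

\begin{proposition}[Effective variance]\label{prop:limit}
For every $D\ge1$, the limit $\sigma_*^2=\sigma_*^2(V)=\lim_n\nu_n$ exists, and for all $\ell\ge2$
\begin{equation}\label{eq:subadd}
\min V\le\sigma_*^2\le(1-1/\ell)\,\nu_\ell+\sigma^2/\ell .
\end{equation}
Moreover, $s\mapsto\sigma_*^2(V+s)$ is nondecreasing for $s>-\min V$.
\end{proposition}

\smallskip
We define $\sigma_-^2=\lim_{s\downarrow0}\sigma_*^2(V-s)$ and call the noise \emph{regular} if $\sigma_-^2=\sigma_*^2$. By monotonicity, $V+s$ is regular for all but countably many $s$. In model~\eqref{eq:two}, this means that once $p$ and $\beta^2-\alpha^2$ are fixed, at most countably many values of $\alpha$ are excluded.

\begin{teo}[Lower bound for all estimators]\label{thm:lower}
Let $D\ge2$. For every $\eps>0$ there is a constant $C$ such that, for all $n$,
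$$\Sigma_n\succeq(\sigma_-^2-\eps)L^\dag-CI .$$
\end{teo}

\smallskip
We outline the argument, whose details are in Appendices~\ref{app:ibp} and~\ref{app:lower}. Since $\nu_n$ converges, the sum of the slope errors made in separate large blocks is almost orthogonal to all invariants. Hence global processing is useless for the \emph{constant} flow. We must prove the same for a slowly varying flow, which weights the blocks unequally. If the noise of each block is rotated by its own small angle, then the block errors rotate too, and their sum acquires exactly such weights.

This rotation does not preserve invariants. It can be repaired with the help of the LS estimate, but the repair is correlated with the noise. If the variances were known, Gaussian integration by parts would remove the correlation. We construct a substitute for integration by parts that uses only sums of measurements around short cycles, and is exact for every pattern of hidden variances.

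\section{Distributed algorithm}\label{sect:distrib}
For $z\in\Z^d$, let $Q_z$ be the copy of $\G_\ell$ translated by $\ell z$. We call it a \emph{block}. Algorithm~\ref{algo} performs a soft classification of the measurements inside each block, replaces them by their fitted values, and then treats all edges as equally reliable. Unlike in EM, the classification is never revised.

\begin{algorithm}[h!]
\caption{Block denoising and LS}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Data: $(b,A)$. Parameters: law of $V$, $\ell\ge2$.
\STATE Initialization: $\widehat b\gets b$, $x\gets0$
\FOR{every block $Q_z$ contained in $\G_n$}
\STATE Soft classification: compute $x_{\mathbf V}$ and $\pi_{\mathbf V}$ by~\eqref{eq:weights}, using only the edges of $Q_z$
\STATE Denoising: $\widehat b\gets\sum_{\mathbf V}\pi_{\mathbf V}Ax_{\mathbf V}$ on the edges of $Q_z$
\ENDFOR
\LOOP
\STATE Gradient step: $x\gets x+\frac1{4d}A^\top(\widehat b-Ax)$
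\ENDLOOP
\end{algorithmic}
\end{algorithm}

Steps 3 and 4 take $O(\ell)$ rounds of communication. Their cost per block is exponential in $\ell^d$, but independent of $n$. Step 7 is the usual distributed LS iteration. Since $\|L\|\le4d$, it converges to $\widehat x^{(\ell)}=L^\dag A^\top\widehat b$, at the same rate as for Gaussian noise. This limit is unbiased, and we denote by $\Sigma_{n,\ell}$ the covariance of one of its coordinates.

\begin{teo}[Accuracy of Algorithm~\ref{algo}]\label{thm:upper}
Let $D\ge1$. For every $\eps>0$ and every sufficiently large $\ell$, there is a constant $C$ such that, for all $n$,
$$\Sigma_n\preceq\Sigma_{n,\ell}\preceq(\sigma_*^2+\eps)L^\dag+CI .$$
\end{teo}

\begin{remark}[Noise that is not regular]
Theorems~\ref{thm:lower} and~\ref{thm:upper} do not assume regularity. They always imply that, on large scales, Algorithm~\ref{algo} with variances $V-s$ comes arbitrarily close to the centralized optimum with variances $V$, or does better, however small $s>0$ is.
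\end{remark}

\section{Performance analysis}\label{sect:perf}
\subsection{The resistance law}
For regular noise, the two theorems match.

\begin{corollary}[Minimax error]\label{cor}
Let $D\geq2$ and let the noise be regular.
\begin{enumerate}
\item Suppose that $c_n\perp\1$ and $\|c_n\|^2/c_n^\top L^\dag c_n\to0$. Then $c_n^\top\Sigma_nc_n/c_n^\top L^\dag c_n\to\sigma_*^2$, and each coordinate of $c_n^\top(\widehat x^{\rm opt}-\widetilde x)/(c_n^\top L^\dag c_n)^{1/2}$ converges in law to $\mathcal N(0,\sigma_*^2)$.
\item Let $d=2$. As the distance between $v$ and $v'$ grows, the minimax mean square error for $\widetilde x_v-\widetilde x_{v'}$ is $(D\sigma_*^2+o(1))R_{vv'}$, uniformly in $n$. Moreover,
$$\inf_{\widehat x}\sup_{\widetilde x}\frac{\E\|\widehat x-\widetilde x\|^2}{N}=\big(D\sigma_*^2+o(1)\big)\frac{\log n}{2\pi}.$$
\end{enumerate}
For every $\eps>0$, Algorithm~\ref{algo} with a fixed block size is asymptotically within a factor $1+\eps$ of all these risks.
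\end{corollary}

\subsection{Effective variance versus classical benchmarks}
Let $\mathcal I$ be the Fisher information of $\eta_e$ for a shift of one coordinate. The Cram\'er--Rao inequality reads $\Sigma_n\succeq L^\dag/\mathcal I$. Neither this bound nor LS gives the right constant.

\begin{proposition}[Strict inequalities]\label{prop:strict}
If $V$ is not constant, then $1/\mathcal I<\sigma_*^2<\sigma^2$.
\end{proposition}

\smallskip
The gain over LS can be arbitrarily large. On the planar grid, the threshold for this coincides with the standing assumption $p<1/2$ of~\cite{RCF}.

\begin{proposition}[Percolation threshold]\label{prop:perc}
Consider model~\eqref{eq:two} with $d=2$ and $p$ fixed. If $p<1/2$, then $\sigma_*^2/\beta^2\to0$ as $\beta/\alpha\to\infty$. If $p>1/2$, then $\sigma_*^2/\beta^2$ is bounded below by a positive constant that depends only on $p$.
\end{proposition}

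\section{Concluding remarks}\label{sect:outro}
For vector unknowns on a grid and regular mixture noise, the uncertain quality of the measurements changes the large-scale optimal error only through one constant. That constant is approached by local classification followed by LS, so decentralization causes no asymptotic loss of accuracy.

Three problems remain open. The first is the lower bound for $D=1$, where the noise has no continuous symmetry. The second is whether noise that is not regular exists at all. The third is the rate at which $\nu_\ell$ converges: our argument gives none, and therefore no explicit block size for a prescribed accuracy.

\appendix
We regard the noise as defined on all edges of $\Z^d$. Constants $C$ may depend on $d$, $D$ and the law of $V$, and constants $C_\ell$ also on $\ell$. A function is called \emph{smooth} if it is infinitely differentiable and all its derivatives grow at most polynomially.

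\subsection{Block approximation: Proposition~\ref{prop:limit} and Theorem~\ref{thm:upper}}\label{app:blocks}
Let $t_{z,m}$ be the unit vector that is constant and positive on the edges of $Q_z$ of direction $m$, and zero elsewhere. Let $\PP_z$ be the analogue of $\PP$ for the graph $Q_z$, and define the block errors
$$F^i_{z,m}=(I-\PP_z)\ip{t_{z,m}}{\eta^i}.$$
They are centered, they are smooth by~\eqref{eq:weights}, and they are independent for distinct $z$. Reflecting $Q_z$ in direction $m$ changes the sign of $F^i_{z,m}$ and preserves $F^i_{z,m'}$ for $m'\ne m$. Therefore
\begin{equation}\label{eq:orth}
\E[F^i_{z,m}F^i_{z',m'}]=\E[F^i_{z,m}\ip{t_{z',m'}}{\eta^i}]=\nu_\ell\,\delta_{zz'}\delta_{mm'} .
\end{equation}
The noise left by Algorithm~\ref{algo} is $\xi=\widehat b-A\widetilde x$. It equals $(I-\PP_z)\eta$ in the processed blocks and $\eta$ elsewhere. Hence $\eta-\xi$ is an invariant and $\mathrm{Cov}(\xi^1)\preceq\sigma^2I$.

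\smallskip
{\em Proof of Proposition~\ref{prop:limit}:} Let $t'$ be the restriction of $t^{(n)}$ to the edges outside the processed blocks. The vector $t^{(n)}-t'$ is a combination of the $t_{z,1}$, so
$$\nu_n\le\|\ip{t^{(n)}}{\xi^1}\|_2^2=\nu_\ell(1-\|t'\|^2)+\sigma^2\|t'\|^2 .$$
As $n\to\infty$ we have $\|t'\|^2\to1/\ell$. Letting then $\ell\to\infty$ gives $\limsup\nu_n\le\liminf\nu_\ell$. This proves convergence and the upper bound in~\eqref{eq:subadd}. If the variances are revealed, the conditional covariance of $\eta^1$ is $AL_W^\dag A^\top\succeq(\min V)\Pi$, which gives the lower bound.

Let $\zeta$ be an independent standard Gaussian array, so that $\eta+\sqrt s\,\zeta$ has variances $V+s$. If $g$ is an invariant, so is $u(\eta)=\E_\zeta\, g(\eta+\sqrt s\,\zeta)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\ip\theta{\eta^1}-u\|_2\le\|\ip\theta{\eta^1+\sqrt s\,\zeta^1}-g(\eta+\sqrt s\,\zeta)\|_2 .
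\end{equation}
This proves monotonicity.\hfill$\blacksquare$

\begin{lemma}[Slow gradients]\label{lem:slow}
Let $\theta$ be a unit gradient of $\G_n$ and $\varrho=\|A^\top\theta\|$. Put $a_m(z)=\ip{t_{z,m}}\theta$ if $Q_z$ is contained in $\G_n$, and $a_m(z)=0$ otherwise. Let $\bar\theta=\sum_{z,m}a_m(z)t_{z,m}$. Then
$$\|\theta-\bar\theta\|\le C\ell^{-1/2}+C_\ell\,\varrho^{1/2},\qquad\|\Delta a_m\|\le C_\ell\,\varrho^{1/2}.$$
\end{lemma}
\begin{IEEEproof}
Let $\theta_m(v)$ be the value of $\theta$ on the edge of direction $m$ starting at $v$, extended by zero to $\Z^d$. We claim that $\|\Delta\theta_m\|^2\le C\varrho$.

Write $\theta=Ah$ and $L=\sum_mL_m$, where the $L_m\succeq0$ are the commuting Laplacians of the single directions. Note that $\|Lh\|=\varrho$, and that $2/n\le\varrho\le2\sqrt d$ by the bounds on the nonzero eigenvalues of $L$. The increments of $\theta_m$ in direction $m$ have norm $\|L_mh\|\le\varrho$. The increments in a direction $m'\neq m$ that stay in the grid have squared norm $h^\top L_mL_{m'}h\le\varrho^2$. The remaining increments are the end values of $\theta_m$ on the lines of direction $m'$. For a sequence $y\in\R^n$ with increments $y'$, both $y_1^2$ and $y_n^2$ are at most $\|y\|^2/n+2\|y\|\|y'\|$. Summing over the lines bounds their contribution by $C(1/n+\varrho)$, and the claim follows.

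Replace $\theta_m$ by its average on each block contained in $\G_n$, and by zero on the other blocks. Each of the latter contains a zero of $\theta_m$, so the Poincar\'e inequality on blocks bounds the total change by $C_\ell\varrho^{1/2}$. Next, set the result to zero on the fraction $1/\ell$ of edges that leave their block. This changes it by at most $\ell^{-1/2}$. We obtain a vector in the subspace on which $\bar\theta$ is the orthogonal projection of $\theta$, which proves the first bound. The second one follows from the Poincar\'e inequality on pairs of adjacent blocks.
\end{IEEEproof}

\smallskip
{\em Proof of Theorem~\ref{thm:upper}:} The first inequality follows from~\eqref{eq:risk}. For the second, normalize $c\perp\1$ so that $\|\theta\|=1$, and then $\varrho=\|c\|$. By~\eqref{eq:orth} and Lemma~\ref{lem:slow},
$$(c^\top\Sigma_{n,\ell}\,c)^{1/2}=\|\ip\theta{\xi^1}\|_2\le\sqrt{\nu_\ell}+C\ell^{-1/2}+C_\ell\,\varrho^{1/2}.$$
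For large $\ell$, Young's inequality bounds the square of the right-hand side by $\sigma_*^2+\eps+C'\varrho^2$, with $C'$ depending on $\ell$ and $\eps$.\hfill$\blacksquare$

\subsection{Integration by parts with hidden variances}\label{app:ibp}
In this subsection we fix one coordinate of the noise and omit its superscript. Let $\E_{\mathbf V}$ denote expectation given all variances. Under $\E_{\mathbf V}$, the adjoint of $\partial_e=\partial/\partial\eta_e$ is $\partial_e^*=\eta_e/V_e-\partial_e$. The Gaussian divergence inequality~\cite[Sect.~1.3]{Nu} states that, for smooth $Y_e$,
\begin{equation}\label{eq:div}
\E_{\mathbf V}\Big|\sum_e\partial_e^*Y_e\Big|^2\le\sum_e\E_{\mathbf V}\big[V_e^{-1}|Y_e|^2+\|\nabla Y_e\|^2\big].
\end{equation}
We need an operator that behaves like $\eta_e-V_e\partial_e$ but does not involve $V_e$. For each edge $e$, choose two coplanar unit squares that share $e$, and call their seven edges the \emph{patch} of $e$. We write $\nabla^jw$ for the tensor of all derivatives of order $j$ of $w$, and $\|\nabla^jw\|$ for its Euclidean norm.

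\begin{lemma}[Observable divergence]\label{lem:ibp}
For every edge $e$ there is a differential operator $\mathcal Q_e$ in the variables of the patch, whose coefficients are polynomial invariants of the patch that do not depend on $\mathbf V$, such that $\mathcal C_e=\eta_e-\mathcal Q_e\partial_e$ has the following properties.
\begin{enumerate}
\item For every $\mathbf V$, the operator $\mathcal C_e$ is a linear combination of monomials $(\partial^*)^{\mathbf a}\partial^{\mathbf b}$ in the variables of the patch, with multi-indices $\mathbf a\ne0$.
\item There are constants $C$ and $J$ such that, for every finite family of smooth functions $w_e$,
$$\Big\|\sum_e\mathcal C_ew_e\Big\|_2^2\le C\sum_{j=0}^{J}\sum_e\E\|\nabla^jw_e\|^2 .$$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Send currents $1$ and $\omega$ around the two squares, so that $e$ carries $1+\omega$. Let $\gamma$ be this circulation. The invariant $S=\ip\gamma\eta$ has conditional variance $v(\mathbf V)=\sum_f\gamma_f^2V_f$. This is a polynomial in $\omega$ whose linear coefficient is $2V_e$. There are finitely many patterns on the patch, so we can fix $\omega$ such that the number $v(\mathbf V)$ determines $V_e$.

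For $l\in\R^7$, tilt the conditional law by $\e^{\ip l\eta}$. Then $S$ becomes Gaussian with variance $v(\mathbf V)$ and mean $\mu_{\mathbf V}(l)=\sum_f\gamma_fV_fl_f$. We look for a polynomial $h(s,l)$ such that
\begin{equation}\label{eq:bezout}
\big(\e^{v(\mathbf V)\partial_s^2/2}h\big)\big(\mu_{\mathbf V}(l),l\big)=V_e\qquad\text{for all }\mathbf V,\ l .
\end{equation}
The left-hand side is the tilted expectation of $h(S,l)$.

Let $\mathcal A=\R[l]$. For each possible value $v$, let $q_v(s)=\prod(s-\mu_{\mathbf V}(l))$, the product being over the patterns with $v(\mathbf V)=v$. Consider the $\mathcal A$-linear map
$$\Phi:\mathcal A[s]\to\bigoplus_v\mathcal A[s]/(q_v),\qquad h\mapsto\big(\e^{v\partial_s^2/2}h \bmod q_v\big)_v .$$
Since each $q_v$ is monic, the target is a free module of finite rank. Thus $\Phi$ is a polynomial matrix with finitely many rows and with columns $\Phi(s^r)$, $r\ge0$.

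We claim that its rows are independent at every $l\in\mathbb C^7$. A linear functional on $\mathbb C[s]/(q_v)$ is a combination of derivatives at the distinct roots $\mu$ of $q_v$. Suppose that a sum of such functionals annihilates every $\Phi(s^r)$. Multiplying by $\tau^r/r!$ and summing over $r$ yields an identity
$$\sum_{v,\mu,j}\kappa_{v,\mu,j}\,\tau^j\e^{\mu\tau+v\tau^2/2}\equiv0 .$$
A nonzero exponential polynomial cannot decay at a Gaussian rate on the real line. Considering the largest $v$ first, we find that all $\kappa_{v,\mu,j}$ vanish, which proves the claim.

The maximal minors of $\Phi$ therefore have no common complex zero. By the Nullstellensatz, they generate the unit ideal of $\mathcal A$. By Cramer's rule, the product of a maximal minor with any vector lies in the range of $\Phi$, so $\Phi$ is onto. Since $v$ determines $V_e$, a preimage of the corresponding constants satisfies~\eqref{eq:bezout}.

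Write $h(s,l)=\sum_{\mathbf b}h_{\mathbf b}(s)l^{\mathbf b}$ and define $\mathcal Q_e=\sum_{\mathbf b}h_{\mathbf b}(S)\partial^{\mathbf b}$. By~\eqref{eq:bezout},
\begin{equation}\label{eq:centered}
\E_{\mathbf V}\big[\mathcal C_e\e^{\ip l\eta}\big]=(V_el_e-V_el_e)\,\E_{\mathbf V}\e^{\ip l\eta}=0 .
\end{equation}
Substitute $\eta_f=V_f(\partial_f^*+\partial_f)$ and use $[\partial_f,\partial_f^*]=1/V_f$ to write $\mathcal C_e=\sum\kappa_{\mathbf a\mathbf b}(\partial^*)^{\mathbf a}\partial^{\mathbf b}$. The terms with $\mathbf a\ne0$ have zero mean. So~\eqref{eq:centered} says that $\sum_{\mathbf b}\kappa_{0\mathbf b}l^{\mathbf b}\equiv0$, and 1) follows.

By 1), we can write $\sum_e\mathcal C_ew_e=\sum_f\partial_f^*Y_f$. Each $Y_f$ is a combination of boundedly many terms $(\partial^*)^{\mathbf a}\partial^{\mathbf b}w_e$, with bounded coefficients and orders, and with $f$ in the patch of $e$. Apply~\eqref{eq:div} to this sum. Then remove the remaining factors $\partial^*$ one at a time, using the commutation relation and~\eqref{eq:div} with a single term. This gives 2).
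\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}: slow rotations}\label{app:lower}
We restore the coordinate superscripts. Thus $\partial^iu$ is the vector $(\partial u/\partial\eta^i_e)_e$, and $\mathcal C_e^i$ acts on the coordinate $i$. We may assume that $J\ge1$, and we define
$$\tn u^2=\sum_{j=1}^{J+1}\E\|\nabla^ju\|^2,\qquad\eps_\ell=|\nu_\ell-\sigma_*^2|^{1/2}+\ell^{-1/4}.$$
Proposition~\ref{prop:limit} gives $\eps_\ell\to0$. The next lemma shows that, against invariants, the block errors obey the integration by parts formula of a Gaussian noise of variance $\nu_\ell$.

\begin{lemma}[Effective integration by parts]\label{lem:main}
Let $D\ge2$ and let $u$ be a smooth invariant of $\G_n$. Fix a direction $m$ and put
$$r(z)=\E[uF^1_{z,m}]-\nu_\ell\ip{t_{z,m}}{\E\,\partial^1u}.$$
Then, for every finitely supported $a:\Z^d\to\R$ with $\|a\|\le1$,
$$\Big|\sum_za(z)r(z)\Big|\le\big(C\eps_\ell+C_\ell\|\Delta a\|^{1/4}\big)\tn u .$$
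The constants do not depend on $n$.
\end{lemma}
\begin{IEEEproof}
The function $r$ has finite support. We fix $k\in[-\pi,\pi]^d$ and estimate $\widehat r(k)=\sum_zr(z)\e^{\ii k\cdot z}$. To this end we use an auxiliary grid $\G_{M\ell}$, made of $M^d$ blocks, and let $M\to\infty$. Within this proof, $A$, $L$, $\Pi$ and $\PP$ refer to the auxiliary grid.\smallskip
{\em Step 1: replication.} Let $u_z$ be the translate of $u$ by $\ell z$, and let $U=\sum_z\e^{-\ii k\cdot z}u_z$. The sum runs over those $z$ for which the translate of $\G_n$ lies in $\G_{M\ell}$ and avoids its boundary. Then $U$ is a smooth invariant, so that $\Pi\partial^iU=0$. The limit
$$H(k)^2=\lim_{M\to\infty}M^{-d}\tn U^2$$
is a trigonometric polynomial whose mean over $k$ is $\tn u^2$.

Put $\chi_v=\e^{\ii k\cdot z}$ for $v\in Q_z$, and $\chi_e=\chi_v$ if $e$ starts at $v$. We also write $\chi$ for the matrix $\mathrm{diag}(\chi_e)$. With sums over the blocks of the auxiliary grid, define $t=\sum_zt_{z,m}$ and
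$$B=\sum_z\e^{\ii k\cdot z}\,\E[UF^1_{z,m}]-\nu_\ell\ip{\chi t}{\E\,\partial^1U}.$$
By translation invariance, $M^{-d}B\to\widehat r(k)$.

\smallskip
{\em Step 2: the constant flow.} Let $Z=\sum_zF^2_{z,m}$. It differs from $\ip t{\eta^2}$ by an invariant, and $\|Z\|_2^2=M^d\nu_\ell$. The unit vector $M^{-d/2}t$ is within $C\ell^{-1/2}$ of the constant unit gradient of direction $m$. Consequently
\begin{equation}\label{eq:tgrad}
\|\Pi^\perp t\|\le C\ell^{-1/2}M^{d/2}
\end{equation}
and $\|(I-\PP)Z\|_2^2\ge M^d(\nu_{M\ell}-C\ell^{-1/2})$. By Pythagoras' theorem, for large $M$,
\begin{equation}\label{eq:sat}
\|\PP Z\|_2\le C\eps_\ell M^{d/2}.
\end{equation}

\smallskip
{\em Step 3: a new invariant.} The generator of edgewise rotations with angles $\chi_e$ is
$$\mathcal R=\sum_e\chi_e\big(\eta_e^2\,\partial_e^1-\eta_e^1\,\partial_e^2\big).$$
Set $w^i=\Pi\chi\,\partial^iU$ and
$$T=\mathcal RU-\sum_e\mathcal C_e^2w_e^1+\sum_e\mathcal C_e^1w_e^2 .$$
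Substituting the definition of $\mathcal C_e^i$, we obtain
\begin{align*}
T={}&\ip{\Pi^\perp\eta^2}{\chi\,\partial^1U}-\ip{\Pi^\perp\eta^1}{\chi\,\partial^2U}\\
&+\sum_e\big(\mathcal Q_e^2\partial_e^2w_e^1-\mathcal Q_e^1\partial_e^1w_e^2\big).
\end{align*}
Derivatives of invariants are invariants. Moreover, the terms of the last sum vanish unless $U$ depends on $\eta_e$, and in that case the patch of $e$ lies in the auxiliary grid. Hence $T$ is an invariant.

Given the variances, the mixed second derivatives cancel in
$$\mathcal R=\sum_e\chi_eV_e\big((\partial_e^2)^*\partial_e^1-(\partial_e^1)^*\partial_e^2\big).$$
Thus~\eqref{eq:div} gives $\|\mathcal RU\|_2\le C\tn U$. Since $\|\Pi\chi\|\le1$, we have $\sum_e\|\nabla^jw^i_e\|^2\le\|\nabla^{j+1}U\|^2$. By Lemma~\ref{lem:ibp}, $\|T\|_2\le C\tn U$, with $C$ independent of $\ell$ and $M$. Together with~\eqref{eq:sat}, this yields
\begin{equation}\label{eq:ZT}
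|\E[ZT]|=|\E[(\PP Z)T]|\le C\eps_\ell M^{d/2}\tn U .
\end{equation}

\smallskip
{\em Step 4: integration by parts.} The law of each $\eta_e$ is rotation invariant, so $\E[Z\,\mathcal RU]=-\E[U\,\mathcal RZ]$. The function $\chi$ is constant on each block, and $\PP_z$ commutes with a common rotation of the noise in $Q_z$. Hence $\mathcal RF^2_{z,m}=-\e^{\ii k\cdot z}F^1_{z,m}$.

Let $Y^i_e=(\mathcal C_e^i)^*Z$, where the adjoint is taken under $\E_{\mathbf V}$, and let $K=\Pi^\perp\chi\Pi$. Using $\Pi\partial^iU=0$, we get
\begin{align}\label{eq:pair}
\E[ZT]={}&\sum_z\e^{\ii k\cdot z}\,\E[UF^1_{z,m}]\\
\nonumber&-\E\ip{KY^2}{\partial^1U}+\E\ip{KY^1}{\partial^2U}.
\end{align}
By part 1) of Lemma~\ref{lem:ibp}, every term of $(\mathcal C_e^i)^*$ first differentiates in a variable of the patch. So $Y_e^i$ depends only on the noise and the variances in the patch and in the blocks that meet it, and $\E|Y_e^i|^2\le C_\ell$. It follows that
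\begin{equation}\label{eq:covY}
\mathrm{Cov}(Y^i)\preceq C_\ell I .
\end{equation}
Furthermore, $\E Y^i_e=\E[Z\,\mathcal C^i_e1]=\E[Z\eta_e^i]$. Changing the sign of $\eta^1$ shows that $\E Y^1=0$. Write $\E Y^2=\nu_\ell t+y$. Bessel's inequality gives $\|\E Y^2\|\le\sigma\|Z\|_2$, so $\|y\|\le CM^{d/2}$. By~\eqref{eq:orth}, $y$ is orthogonal to every $t_{z,m'}$.

\smallskip
{\em Step 5: the commutator $K$.} For a function $\phi$ on the nodes and $e=(v,v')$, we have
$$\big(\chi A\phi-A(\chi\phi)\big)_e=(\chi_v-\chi_{v'})\phi_{v'} .$$
Therefore $\|KA\phi\|\le C\|k\|\|\phi\|$. Let $\Pi_0$ be the projection on the span of the gradients of those eigenvectors of $L$ whose eigenvalues lie in $(0,\|k\|]$. Then
$$\|K(I-\Pi_0)\|\le C\|k\|^{1/2},\qquad\|K\|\le1 .$$
The eigenvalues are $\sum_{m'}4\sin^2(\pi j_{m'}/2M\ell)$ with $0\le j_{m'}<M\ell$. Since $d\ge2$, the rank of $\Pi_0$ is at most $C(M\ell)^d\|k\|$. Hence $\|K\|_F^2\le C_\ell M^d\|k\|$, and~\eqref{eq:covY} gives
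\begin{equation}\label{eq:fluct}
\E\|K(Y^i-\E Y^i)\|^2\le C_\ell M^d\|k\| .
\end{equation}
A unit vector $\theta$ in the range of $\Pi_0$ satisfies $\|A^\top\theta\|\le\|k\|^{1/2}$ and $\ip y\theta=\ip y{\theta-\bar\theta}$. Lemma~\ref{lem:slow} thus bounds $\|\Pi_0y\|$, and we obtain
\begin{equation}\label{eq:mean}
\|Ky\|\le\big(C\ell^{-1/2}+C_\ell\|k\|^{1/4}\big)M^{d/2}.
\end{equation}
Finally, $\ip{Kt}{\E\,\partial^1U}=\ip{\chi t-\chi\Pi^\perp t}{\E\,\partial^1U}$, where the contribution of $\Pi^\perp t$ is controlled by~\eqref{eq:tgrad}.

\smallskip
{\em Step 6: conclusion.} We insert these estimates in~\eqref{eq:pair}, apply the Cauchy--Schwarz inequality, and use~\eqref{eq:ZT}. This gives
$$|B|\le\big(C\eps_\ell+C_\ell\|k\|^{1/4}\big)M^{d/2}\tn U .$$
Dividing by $M^d$ and letting $M\to\infty$,
$$|\widehat r(k)|\le\big(C\eps_\ell+C_\ell\|k\|^{1/4}\big)H(k).$$
Integrate with respect to the normalized measure on $[-\pi,\pi]^d$. We have $\int H^2=\tn u^2$ and $\int|\widehat a|^2\le1$. By H\"older's inequality,
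$$\int\|k\|^{1/2}|\widehat a|^2\le\Big(\int\|k\|^2|\widehat a|^2\Big)^{1/4}\le C\|\Delta a\|^{1/2}.$$
Parseval's identity and the Cauchy--Schwarz inequality now give the statement.
\end{IEEEproof}

\smallskip
{\em Proof of Theorem~\ref{thm:lower}:} Choose $s\in(0,\min V)$ such that $\sigma_*^2(V-s)\ge\sigma_-^2-\eps/3$. From now on, $\eta$ has variances $V-s$, so that the actual noise is $\eta+\sqrt s\,\zeta$. The symbols $F$, $\nu_\ell$, $\eps_\ell$ and $\tn\cdot$ refer to $\eta$, and the constants may depend on $s$.

Take $c\perp\1$ with $\|\theta\|=1$, and let $\varrho=\|c\|\le2\sqrt d$. Let $g$ be the optimal invariant in~\eqref{eq:risk} for the actual noise. It has linear growth by~\eqref{eq:weights}, and its second moment is at most $\sigma^2$. The function $u(\eta)=\E_\zeta\,g(\eta+\sqrt s\,\zeta)$ is a smooth invariant. The Hermite expansion in $\zeta$ gives
$$\sum_{j\ge0}\frac{s^j}{j!}\,\E\|\nabla^ju\|^2=\E\,g(\eta+\sqrt s\,\zeta)^2\le\sigma^2 .$$
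So $\tn u\le C$, uniformly in $n$ and $c$.

With the notation of Lemma~\ref{lem:slow}, let $X=\sum_{z,m}a_m(z)F^1_{z,m}$. Since $u$ is an invariant and $\theta$ is a gradient, $\ip\theta{\E\,\partial^1u}=0$. Summing Lemma~\ref{lem:main} over the directions and using Lemma~\ref{lem:slow}, we get
\begin{align*}
|\E[Xu]|&\le\nu_\ell|\ip{\bar\theta-\theta}{\E\,\partial^1u}|+C\eps_\ell+C_\ell\,\varrho^{1/8}\\
&\le C\eps_\ell+C_\ell\,\varrho^{1/8}.
\end{align*}
By~\eqref{eq:orth}, $\E X^2=\E[X\ip{\bar\theta}{\eta^1}]=\nu_\ell\|\bar\theta\|^2$. Therefore, by~\eqref{eq:jensen},
\begin{align*}
c^\top\Sigma_nc&\ge\|\ip\theta{\eta^1}-u\|_2^2\\
&\ge2\,\E\big[X(\ip\theta{\eta^1}-u)\big]-\E X^2\\
&\ge\nu_\ell\|\bar\theta\|^2-C\|\theta-\bar\theta\|-2|\E[Xu]|\\
&\ge\sigma_*^2(V-s)-C\eps_\ell-C_\ell\,\varrho^{1/8}.
\end{align*}
Fix $\ell$ such that $C\eps_\ell\le\eps/3$. By Young's inequality, $C_\ell\varrho^{1/8}\le\eps/3+C'\varrho^2$. The theorem follows by homogeneity in $c$.\hfill$\blacksquare$

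\subsection{Proofs of the results of Section~\ref{sect:perf}}
{\em Proof of Corollary~\ref{cor}:} The statements on risks follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For $d=2$ we also use the classical facts that $R_{vv'}$ diverges with the distance, uniformly in $n$, and that $N^{-1}\mathrm{tr}\,L^\dag\sim(\log n)/2\pi$.

For the limit law, normalize $\|\theta\|=1$, so that $\varrho\to0$. The optimal error is orthogonal to invariants. Its squared $L^2$ distance from $\ip\theta{\xi^1}$ is thus $c^\top(\Sigma_{n,\ell}-\Sigma_n)c$. The distance of $\ip\theta{\xi^1}$ from $X=\sum a_m(z)F^1_{z,m}$ is at most $\sigma\|\theta-\bar\theta\|$. Both distances vanish as $n\to\infty$ and then $\ell\to\infty$. For fixed $\ell$, the variable $X$ is a sum over independent blocks, and $\max_z a_m(z)^2\le2\|\Delta a_m\|\to0$. Lindeberg's theorem and~\eqref{eq:orth} conclude the proof.\hfill$\blacksquare$

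\smallskip
{\em Proof of Proposition~\ref{prop:strict}:} By~\eqref{eq:subadd}, the upper bound follows from $\nu_3<\sigma^2$. Let $\varphi(\tau)=\E\,\e^{-V\tau^2/2}$ and $\lambda=-\varphi'/\varphi$. The ratio $\lambda(\tau)/\tau$ is a tilted mean of $V$, and it is strictly decreasing for $\tau>0$. Two adjacent squares of $\G_3$ carry a circulation $\gamma$ whose nonzero values on the edges of direction $1$ are $1,-2,1$. Then
$$\E\big[\ip{t^{(3)}}{\eta^1}\,\e^{\ii\ip\gamma{\eta^1}}\big]=\ii\prod_e\varphi(\gamma_e)\sum_et^{(3)}_e\lambda(\gamma_e)\ne0,$$
because $2\lambda(1)>\lambda(2)$. So $\ip{t^{(3)}}{\eta^1}$ is correlated with an invariant, and $\nu_3<\sigma^2$.

For the lower bound, let $\psi$ be minus the derivative of the log-density of $\eta_e$ in the first coordinate. Put $\Psi=\sum_et_e^{(n)}\psi(\eta_e)$ and $F=(I-\PP)\ip{t^{(n)}}{\eta^1}$. The derivative of $F$ along the gradient $t^{(n)}$ equals $1$, so $\E[F\Psi]=1$.

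Choose a set of pairwise nonadjacent interior nodes with positive density. Let $\mathcal D$ be the $\sigma$-field of the events that are unchanged when $Ax$ is added to $\eta$, for $x$ supported on this set. Since $A^\top t^{(n)}$ vanishes at these nodes, $F$ is $\mathcal D$-measurable. Conditioning on $\mathcal D$ acts separately on the edges around each chosen node, which contribute to $\Psi$ a term proportional to $\psi(\eta_e)+\psi(\eta_{e'})$. This term is not $\mathcal D$-measurable: otherwise it would be a function of $\eta_e+\eta_{e'}$, and $\psi$ would be affine, which forces $V$ to be constant. Hence $\|\E[\Psi|\mathcal D]\|_2^2\le\mathcal I-\kappa$ for large $n$, with $\kappa>0$ independent of $n$. The Cauchy--Schwarz inequality gives $\nu_n\ge1/(\mathcal I-\kappa)$.\hfill$\blacksquare$

\smallskip
{\em Proof of Proposition~\ref{prop:perc}:} We scale $\beta=1$, work on $\G_\ell$ with $t=t^{(\ell)}$, and call an edge good if $V_e=\alpha^2$. For a set $E$ of edges, let $\Gamma(E)\le1$ be the squared norm of the projection of $t$ on the gradients that vanish on $E$. We use two facts about bond percolation on $\Z^2$~\cite[Chs.~5 and~11]{Gr}. Below density $1/2$, the radius of a cluster has an exponential tail. Above it, a $3r\times r$ rectangle has a long crossing with probability $1-\e^{-\Omega(r)}$.

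Let $p>1/2$. Revealing the set $E$ of good edges and their noise gives $\nu_\ell\ge\E\,\Gamma(E)$. Let $\phi_v$ be the smallest first coordinate of a node in the good cluster of $v$. Then $A\phi$ vanishes on $E$. The tail bound gives $\E\ip t{A\phi}\ge\ell-C$ and $\E\|A\phi\|^2\le C\ell^2$, with $C$ depending only on $p$. By the Cauchy--Schwarz inequality, $\E\,\Gamma(E)\ge(\E\ip t{A\phi})^2/\E\|A\phi\|^2$, which is bounded below for large $\ell$.

Let $p<1/2$. For every $E$ there is a vector $\Theta_E$ such that $t-\Theta_E$ is a circulation and $\sum_{e\notin E}(\Theta_E)_e^2=\Gamma(E)$. Let now $E$ be the union of the cycles made of good edges. Let $\widehat E$ be the union of the cycles along which the oriented sum of $b^1$ has modulus at most $\sqrt\alpha$. Then $\ip{t-\Theta_{\widehat E}}{\eta^1}$ is an invariant. As $\alpha\to0$ with $\ell$ fixed, $\widehat E=E$ with probability tending to one. By dominated convergence,
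$$\limsup_{\alpha\to0}\nu_\ell\le\lim_{\alpha\to0}\|\ip{\Theta_{\widehat E}}{\eta^1}\|_2^2\le\E\,\Gamma(E).$$
Take $r=\lceil\log^2\ell\rceil$. With probability tending to one as $\ell\to\infty$, all $3r\times r$ and $r\times3r$ rectangles in $\G_\ell$ have good long crossings. These crossings form circuits in the square annuli of outer side $3r$ and inner side $r$, and the circuits of neighboring annuli intersect. So $E$ has a connected component within distance $Cr$ of every node.

If $A\phi$ vanishes on $E$, normalize $\phi$ to be zero on that component. Summing increments along paths of length at most $Cr$ gives $\|\phi\|^2\le Cr^3\|A\phi\|^2$. Since $\|A^\top t\|^2=2/(\ell-1)$, it follows that $\Gamma(E)\le Cr^3/\ell$. Thus $\E\,\Gamma(E)\to0$ as $\ell\to\infty$, and~\eqref{eq:subadd} concludes the proof.\hfill$\blacksquare$

\end{document}
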